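# Zero-Imputation at All Cut-offs at Once: Minimax Rates for Rating Distributions in Kolmogorov Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Zero-imputation method of Lu and Chen predicts ordinal ratings by solving a separate binary problem at each cut-off of the rating scale, and its error is bounded one cut-off at a time. We ask what it costs to recover the whole rating distribution of each user–item pair in Kolmogorov distance, when the singular vectors may change from one cut-off to the next. Suppose that the scale is fine, the rating densities are bounded, and each user supplies about $d$ ratings. At finite rank, the best mean squared error of a method that treats the cut-offs separately is of order $d^{-2/3}$. The minimax error is of order $1/d$, with no logarithm and no dependence on the number of levels. This matrix counterpart of the Dvoretzky–Kiefer–Wolfowitz inequality rests on a maximal inequality for paths of low-rank matrices. When the singular values decay like $q^{-\alpha}$, uniformity has a polynomial price. The minimax rate is then $d^{-(4\alpha-2)/(4\alpha+1)}$, and a closed form estimator attains it.

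*Key words and phrases:* Kolmogorov Distance, Matrix Completion, Minimax Rate, Missing Values, Ordinal Ratings.

## 1. Introduction

Consider an $n\times m$ matrix $S$ of ratings on the scale $\{1,\dots,K\}$, in which entry $(i,j)$ is revealed with an unknown probability $O_{i,j}$. Lu and Chen estimate $P(S_{i,j}\ge k)$ as follows. They split the observed ratings at the cut-off $k$ into two binary matrices, fill the missing entries with zeros, threshold the singular values of both, and take a ratio. The cut-offs are handled in parallel. For each $k$, they bound the squared error of the resulting estimate $\hat S^k$, averaged over the entries.

Such a bound controls the mean rating. It is not enough when the relevant cut-off varies across entries, as it does for median ratings, or when each item has its own standard for a good rating. We therefore study the loss

$$
\mathcal L(\hat S)=\frac1{nm}\sum_{i,j}D_{i,j}^2,\qquad D_{i,j}=\max_{2\le k\le K}\big|\hat S^k_{i,j}-P(S_{i,j}\ge k)\big|. \tag{1.1}
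$$

This loss suits an ordinal scale. By summation by parts, $D_{i,j}$ is the largest plug-in error for $\mathbb Ef(S_{i,j})$ over all nondecreasing scorings $f:\{1,\dots,K\}\to[0,1]$.

For an i.i.d. sample, the maximum over cut-offs costs only a constant factor, although the empirical distribution function is computed separately at each cut-off (Dvoretzky et al., 1956). Is the maximum equally cheap for a rating matrix, and can the cut-offs still be treated separately?

Existing results do not settle this. Singular value thresholding is well understood for one binary matrix (Chatterjee, 2015; Xu, 2018; Chen and Lei, 2024), but adding the bounds over cut-offs loses a factor $K$. In a multinomial logistic model, Klopp et al. (2015) obtain a Kullback–Leibler bound that grows quadratically with the number of levels. Quantile factor models (Chen et al., 2021) let the factors vary with the quantile, and fit each quantile separately.

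Several recent papers estimate a distribution at every entry. Feitelberg et al. (2024) and Dufour and Olhede (2024) give Wasserstein rates under smooth latent variable models. Wang and Wong (2026) recover the scalar completion rate for kernel mean embeddings under low multilinear rank, which here would mean that all cut-offs share their singular spaces. To our knowledge, minimax rates for (1.1) have not been obtained.

We work with the two spectral assumptions of Lu and Chen, and obtain three results.

1. We determine the best rate for methods that treat the cut-offs separately. On fine scales it is polynomially suboptimal.
2. We give a closed form estimator that applies Zero-imputation to dyadic ranges of ratings. It is minimax under polynomial decay, and within a squared logarithm of minimax at any finite rank.
3. At fixed rank we remove the logarithm, so that the maximum costs only a constant factor. No incoherence, eigengap or signal strength condition is needed.

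Table 1: Mean squared error for bounded rating densities, large $K$, and about $d$ ratings per user. The first column is due to Lu and Chen. The other two have matching upper and lower bounds below.

| | One fixed cut-off | Loss (1.1), cut-offs treated separately | Loss (1.1), minimax |
|---|---|---|---|
| Fixed rank | $d^{-1}$ | $d^{-2/3}$ | $d^{-1}$ |
| Decay $q^{-\alpha}$ | $d^{-\frac{4\alpha-2}{4\alpha}}$ | $d^{-\frac{4\alpha-2}{6\alpha}}$ | $d^{-\frac{4\alpha-2}{4\alpha+1}}$ |

Sections 2, 3 and 4 present the three results for every $K$. All proofs are in the Appendix.

## 2. Cut-wise Zero-imputation and its limits

Let the ratings $S_{i,j}$ and the indicators $R_{i,j}\sim Ber(O_{i,j})$ be mutually independent. We observe $R$, and $S_{i,j}$ whenever $R_{i,j}=1$. Assume $m\le n$ and

$$
c_0\delta\le O_{i,j}\le\delta\le1,\qquad P(S_{i,j}=k)\le B/K\quad\text{for all }i,j,k, \tag{2.2}
$$

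where $0<c_0\le1$ and $2\le B\le K$. A bounded $B$ corresponds to bounded densities, while $B=K$ imposes no restriction. Put $d=m\delta$.

For $1\le k\le K+1$, the zero-imputed matrices are

$$
A^{(k)}_{i,j}=R_{i,j}1\{S_{i,j}\ge k\},\qquad A_{(k);i,j}=R_{i,j}1\{S_{i,j}<k\}.
$$

Write $\tilde P^{(k)}=\mathbb EA^{(k)}/\delta$ and $\tilde P_{(k)}=\mathbb EA_{(k)}/\delta$. We consider two classes of models satisfying (2.2).

* **Finite rank $r\ge2$.** Every one of these matrices $\tilde P$ has rank at most $r$. Set $\beta=0$ and $\psi=r/d$.
* **Polynomial decay $\alpha>1/2$.** Every $\tilde P$ has singular values $\sigma_q(\tilde P)\le\sqrt{nm}\,q^{-\alpha}$. Set $\beta=1/(2\alpha)$ and $\psi=d^{\beta-1}$.

In both cases $\psi$ is the rate at one cut-off. The singular spaces need not be shared. For example, let $S_{i,j}$ be the minimum of two independent draws, one from a distribution specific to user $i$ and one from a distribution specific to item $j$. If $O$ has rank one, then we may take $r=2$, although the singular vectors can span $K$ dimensions as $k$ varies.

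**Standing assumptions and notation.** We assume $n\delta\ge\log^2n$ and $B\psi\le1$. The estimators may use $\delta$, $c_0$, $B$, and $r$ or $\alpha$. The constants $c$ and $C$, and those implied by $\asymp$, depend only on $c_0$ and $\alpha$. The threshold constant $C_0$ is a large absolute constant. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{SVT}_\lambda$ for soft-thresholding of singular values at $\lambda$.

All our rates belong to one family. For $0\le\gamma\le1$, let

$$
J=\min\Big\{\frac KB,\ (B\psi)^{-\frac1{2+\gamma}}\Big\},\qquad
\varphi_\gamma=B\psi J^\gamma=\min\Big\{B\psi\Big(\frac KB\Big)^\gamma,\ (B\psi)^{\frac2{2+\gamma}}\Big\}. \tag{2.3}
$$

Let $T$ be the power of two with $BJ\le T<2BJ$. The *$\gamma$-grid* consists of the cut-offs $k_t=1+\lfloor tK/T\rfloor$, for $0\le t\le T$. On this grid, put

$$
Y_t=A_{(k_t)}/\delta,\qquad M_t=\mathbb EY_t,\qquad H_t=M_T-M_t=\tilde P^{(k_t)}.
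$$

Given estimates $\hat M_t$ and $\hat H_t$, we scale back by the entrywise ratio of Lu and Chen, clipped to $[0,1]$:

$$
\hat S^k=\Big[\frac{\hat H_t}{\max\{\hat H_t+\hat M_t,\ c_0\}}\Big]_0^1,\qquad k_t\le k<k_{t+1}. \tag{2.4}
$$

**Definition 1.** An estimator is *cut-wise* if each $\hat S^k$ is a function of a single pair $(A^{(\kappa)},A_{(\kappa)})$, where $\kappa=\kappa(k)$ is nonrandom.

**Theorem 1.** *Over either class,*

$$
\inf_{\hat S\ \text{cut-wise}}\ \sup\ \mathbb E\mathcal L(\hat S)\asymp\varphi_1=\min\{K\psi,\ (B\psi)^{2/3}\}.
$$

*The rate is attained by (2.4) on the $1$-grid, with $\hat M_t=\mathrm{SVT}_\lambda(Y_t)$, $\hat H_t=\mathrm{SVT}_\lambda(Y_T-Y_t)$ and $\lambda=C_0\sqrt{n/\delta}$.*

**Remark 1.** The estimator in Theorem 1 is that of Lu and Chen, run on the grid. Their method is therefore rate optimal among cut-wise methods, and no better binary algorithm can improve its rate. An improvement has to combine information from different cut-offs.

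## 3. Dyadic Zero-imputation

The noise matrices at neighboring cut-offs are nearly equal, and a cut-wise method cannot use this. The difference $Y_b-Y_a$ records only the ratings in $[k_a,k_b)$. It is much less noisy than either term, while the rank of its mean at most doubles. We therefore denoise such differences and add them up.

A *dyadic interval* is a set of integers $I=[a,b)\subset[0,T)$, where $b-a$ is a power of two that divides $a$. Write $|I|=(b-a)/T$. The binary expansion of $t$ partitions $[0,t)$ into dyadic intervals of distinct lengths. Call this partition $\mathcal D(t)$.

**Algorithm 1** Dyadic Zero-imputation

**Input:** Observed ratings and the $\beta$-grid. **Output:** $\hat S^k$ for $2\le k\le K$.

1. In parallel for all dyadic $I=[a,b)$, compute $\hat M_I=\mathrm{SVT}_{\lambda_I}(Y_b-Y_a)$ with $\lambda_I=C_0\sqrt{nB|I|/\delta}$.
2. Set $\hat M_t=\sum_{I\in\mathcal D(t)}\hat M_I$ and $\hat H_t=\hat M_T-\hat M_t$.
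3. Scale back by (2.4).

The algorithm needs fewer than $4K$ singular value decompositions. The dyadic summation comes from the proof of the Rademacher–Menshov theorem (see Kashin and Saakyan, 1989). It is also used for private counting (Dwork et al., 2010).

**Theorem 2.** *Algorithm 1 satisfies $\mathbb E\mathcal L\le C\varphi_\beta$ under polynomial decay, and $\mathbb E\mathcal L\le C(Br/d)\log^2(K\wedge d)$ under finite rank.*

**Theorem 3.** *Over either class, every estimator has $\sup\mathbb E\mathcal L\ge c\varphi_\beta$.*

**Corollary 1.** *Under polynomial decay, the minimax risk is of order*

$$
\min\big\{B\psi(K/B)^{1/(2\alpha)},\ (B\psi)^{4\alpha/(4\alpha+1)}\big\}.
$$

**Remark 2.** When $B=K$, Theorems 1 and 3 give the minimax rate $K\psi$ in both classes. Some bound on how much the ratings concentrate is thus necessary for a rate free of $K$.

**Remark 3.** The proofs of both lower bounds examine only one cut-off per item, fixed in advance. The bounds therefore also apply to classification with known item-specific cut-offs.

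## 4. Removing the logarithm at finite rank

The squared logarithm in Theorem 2 is the usual Rademacher–Menshov loss, which cannot be avoided for general orthogonal series. To remove it, we use a stronger version of the operator norm in which each column, or each row, chooses its own cut-off.

**Definition 2.** For a finite sequence of matrices $X=(X_t)$, let

$$
\nu(X)=\sup_{\|u\|=1}\Big(\sum_j\max_t\,(u^\top X_t)_j^2\Big)^{1/2}.
$$

For a path $G=(G_t)_{t=0}^T$ and a dyadic $I=[a,b)$, let $\nu_I(G)$ be the larger of the values of $\nu$ at the sequence $(G_t-G_a)_{a\le t\le b}$ and at the sequence of its transposes. Define

$$
N(G)=\max_{I\text{ dyadic}}\frac{\nu_I(G)}{\sqrt{|I|}},\qquad
\|G\|_{F,\infty}=\Big(\sum_{i,j}\max_t\,(G_t)_{i,j}^2\Big)^{1/2}.
$$

Clearly $\|G_t-G_a\|\le\nu_I(G)$ for $a\le t\le b$, and $N$ is a norm on paths with $G_0=0$. The Appendix shows that, for the noise, $\nu_I$ obeys the same bound as the ordinary operator norm. For low-rank paths, $N$ controls the maximum at every entry.

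**Theorem 4.** *(Maximal inequality for low-rank paths) If $G_0=0$ and every $G_t$ has rank at most $\rho$, then*

$$
\|G\|_{F,\infty}\le C\rho^2N(G),
$$

*where $C$ is an absolute constant. In particular, it does not depend on $n$, $m$ or $T$.*

This suggests a minimum distance estimator, in the sense of Wolfowitz (1957).

**Algorithm 2** Minimum distance Zero-imputation

**Input:** Observed ratings, the rank $r$ and the $0$-grid. **Output:** $\hat S^k$ for $2\le k\le K$.

1. Let $\hat M$ minimize $N(Y-X)$ over paths with $X_0=0$ and $\operatorname{rank}X_t\le r$ for all $t$.
2. Set $\hat H_t=\hat M_T-\hat M_t$ and scale back by (2.4).

A minimizer exists because the constraint set is closed in a finite-dimensional space.

**Theorem 5.** *Under finite rank, Algorithm 2 satisfies $\mathcal L\le Cr^4B/d$, both in expectation and with probability at least $1-n^{-4}$. Consequently,*

$$
c\,\frac{Br}{m\delta}\ \le\ \inf_{\hat S}\sup\mathbb E\mathcal L(\hat S)\ \le\ C\,\frac{Br}{m\delta}\,\min\{r^3,\ \log^2(K\wedge d)\}.
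$$

*For fixed $r$, the minimax rate is $B/(m\delta)$, uniformly in $K$.*

Since $K$ does not appear in this rate, the result extends to continuous ratings. It then matches the mean square form of the Dvoretzky–Kiefer–Wolfowitz inequality, with $m\delta$ as the sample size.

**Corollary 2.** *Let the ratings lie in $[0,1]$, with distribution functions $F_{i,j}$ and densities at most $B$, where $B\ge2$. Keep the assumptions on $O$ and $\delta$. Suppose that the matrix $(O_{i,j}F_{i,j}(x))$ has rank at most $r$ for every $x$. Then there are estimators with*

$$
\mathbb E\,\frac1{nm}\sum_{i,j}\sup_x\big(\hat F_{i,j}(x)-F_{i,j}(x)\big)^2\le\frac{Cr^4B}{m\delta}.
$$

**Remark 4.** Two questions remain open. We do not know whether $r^4$ can be replaced by $r$. We also do not know how to attain the rate of Algorithm 2 in polynomial time. Algorithm 1 is efficient and its bound is linear in $r$, at the price of the squared logarithm.

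## Appendix: Proofs

### A.1 Preliminary lemmas

The assumptions $B\psi\le1$ and $B\ge2$ give $d\ge1/\psi\ge2$. Hence (2.3) yields

$$
1\le J\le\sqrt d,\qquad 1/d\le\varphi_\gamma\le J^{-2},\qquad 2\le T\le2(K\wedge d). \tag{A.1}
$$

Moreover, $\varphi_\gamma=J^{-2}$ whenever $J<K/B$.

**Lemma 1.** *On the $\gamma$-grid, the estimator (2.4) satisfies*

$$
\mathcal L\le\frac C{nm}\big(\|\hat M-M\|_{F,\infty}^2+\|\hat H-H\|_{F,\infty}^2\big)+2\varphi_\gamma.
$$

*Proof.* If $0\le x\le o$ and $o\ge c_0$, then for all real $\hat x$ and $\hat o$,

$$
\Big|\frac{\hat x}{\max\{\hat o,c_0\}}-\frac xo\Big|\le\frac{|\hat x-x|+|\hat o-o|}{c_0}.
$$

Apply this to the entries of $H_t$ and $H_t+M_t=O/\delta$, whose ratio is $P(S_{i,j}\ge k_t)$. Clipping only reduces the error.

It remains to compare $k$ with $k_t$. If $k_t\le k<k_{t+1}$, then $k-k_t<K/T$. When $J=K/B$ we have $T\ge K$, so $k=k_t$. Otherwise, $P(k_t\le S_{i,j}<k)\le B/T\le1/J=\sqrt{\varphi_\gamma}$. ∎

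The next lemma is the standard thresholding bound (see Xu, 2018).

**Lemma 2.** *Let $X$ be one of the matrices $\tilde P$, or a difference of two of them. If $x>0$, $\lambda=C_0\sqrt{nx/\delta}$ and $\|W\|\le\lambda/2$, then*

$$
\|\mathrm{SVT}_\lambda(X+W)-X\|_F^2\le Cnm\,\psi\,x^{1-\beta}.
$$

*Proof.* Let $p$ be the number of singular values of $X$ above $\lambda/2$, and let $X_p$ be the rank $p$ truncation of $X$. The estimate has rank at most $p$, by Weyl's inequality, and is within $2\lambda$ of $X_p$ in operator norm. The squared error is therefore at most

$$
16p\lambda^2+2\sum_{q>p}\sigma_q^2(X)\le64\sum_q\min\{\sigma_q^2(X),\lambda^2\}.
$$

Under finite rank, the last sum is at most $2r\lambda^2$. Under polynomial decay, Weyl's inequality gives $\sigma_q(X)\le C\sqrt{nm}\,q^{-\alpha}$, and $\int_0^\infty\min\{y^{-2\alpha},z\}\,dy=z^{1-\beta}/(1-\beta)$. In both cases, substitute $\lambda^2/(nm)=C_0^2x/d$. ∎

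### A.2 The noise

We use three published results. Here $\|\cdot\|_{\rm sg}$ is the sub-Gaussian norm, and all constants are absolute.

* **(F1)** Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.2). Let $\Phi_w$ be a centered process and $\Psi_w$ a centered Gaussian process. If $\|\Phi_w-\Phi_{w'}\|_{\rm sg}\le\|\Psi_w-\Psi_{w'}\|_{L^2}$ for all $w,w'$, then $\mathbb E\sup\Phi_w\le C\,\mathbb E\sup\Psi_w$.
* **(F2)** Bandeira and van Handel (2016, Theorem 3.1). Let $b$ be a binary matrix with dimensions at most $n$, and with row and column sums at most $D$. If $g$ has independent standard normal entries, then $\mathbb E\|b\circ g\|\le C\sqrt{D+\log n}$, where $\circ$ is the entrywise product.
* **(F3)** Boucheron et al. (2013, Theorem 6.7). Let $f$ be a function of independent variables, and let $f_l$ be its infimum over the $l$-th variable. If $\sum_l(f-f_l)^2\le1$, then $P(f>\mathbb Ef+x)\le e^{-x^2/2}$ for $x>0$.

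**Lemma 3.** *Let $(\xi_{i,j})$ be an array with dimensions at most $n$, whose entries are independent with values in $\{1,\dots,h,\infty\}$. Suppose that $P(\xi_{i,j}<\infty)\le p$. For $0\le t\le h$, let $X_t$ have entries $1\{\xi_{i,j}\le t\}-P(\xi_{i,j}\le t)$. Then $\nu(X)\le C\sqrt{np+\log n}$ with probability at least $1-n^{-8}$.*

*Proof.* We have

$$
\nu(X)=\max\sum_{i,j}u_iv_j(X_{t_j})_{i,j},
$$

where the maximum is over unit vectors $u,v$ and indices $t_1,t_2,\dots$. Fix a maximizer. Changing $\xi_{i,j}$ lowers $\nu(X)$ by at most $|u_iv_j|$, and $\sum u_i^2v_j^2=1$. By (F3) with $x=4\sqrt{\log n}$, it suffices to bound the mean.

Since $\nu$ is a norm, Gaussian symmetrization gives $\mathbb E\nu(X)\le C\,\mathbb E\sup_{u,v}\Phi(uv^\top)$, where

$$
\Phi(w)=\sum_j\phi_j(w),\qquad \phi_j(w)=\max_t\Big|\sum_iw_{i,j}\,g_{i,j}\,1\{\xi_{i,j}\le t\}\Big|.
$$

Condition on $\xi$. Let $b_{i,j}=1\{\xi_{i,j}<\infty\}$, and let $D$ be the largest row or column sum of $b$. The sums in $\phi_j$ are partial sums of independent symmetric variables. Lévy's inequality therefore gives $\|\phi_j(w)\|_{\rm sg}^2\le C\sum_ib_{i,j}w_{i,j}^2$. By Cauchy–Schwarz,

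$$
\mathbb E_g\Phi(uv^\top)\le C\sum_j|v_j|\Big(\sum_ib_{i,j}u_i^2\Big)^{1/2}\le C\sqrt D.
$$

The differences $\phi_j(w)-\phi_j(w')$ are independent across $j$, and are at most $\phi_j(w-w')$ in absolute value. Hence the increments of $\Phi-\mathbb E_g\Phi$ have sub-Gaussian norm at most $C\|b\circ(w-w')\|_F$. Up to the constant, this is the $L^2$ metric of the Gaussian process $\langle b\circ g,w\rangle$. By (F1) and (F2),

$$
\mathbb E_g\sup_{u,v}\Phi(uv^\top)\le C\sqrt D+C\,\mathbb E_g\|b\circ g\|\le C\sqrt{D+\log n}.
$$

Finally, $\mathbb ED\le\log\mathbb Ee^D\le\log(2n)+(e-1)np$. ∎

**Lemma 4.** *Let $Z=Y-M$ on any $\gamma$-grid. If $C_0$ is large enough, then with probability at least $1-n^{-4}$,*

$$
N(Z)\le\tfrac12C_0\sqrt{nB/\delta},\qquad \max_t\|Z_t\|\le\tfrac14C_0\sqrt{n/\delta}. \tag{A.2}
$$

*Proof.* For a dyadic $I=[a,b)$, let $\xi_{i,j}$ be the least $t\in\{1,\dots,b-a\}$ such that $R_{i,j}=1$ and $k_a\le S_{i,j}<k_{a+t}$. Set $\xi_{i,j}=\infty$ if there is none. Then $X_t=\delta(Z_{a+t}-Z_a)$ in Lemma 3.

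Since $T\le2K$, we have $k_b-k_a\le K|I|+1\le3K|I|$, so we may take $p=3\delta B|I|$. By (A.1),

$$
np\ge n\delta/J\ge\sqrt{n\delta}\ge\log n.
$$

Lemma 3, applied to the array and to its transpose, gives $\nu_I(Z)\le C\sqrt{nB|I|/\delta}$. One more application, with $I=[0,T)$ and $p=\delta$, gives the second bound. There are at most $4T\le8n$ applications, and $8n^{-7}\le n^{-4}$. ∎

### A.3 Proof of Theorem 4

The proof combines a stopping-time decomposition of Calderón–Zygmund type with the Schur complement identity behind skeleton approximation (Goreinov et al., 1997). By homogeneity, assume $N(G)=1$. Write $a(I)$ for the left endpoint of $I$.

**Step 1: one partition for each singular value.** For $1\le s\le\rho+1$, call a dyadic interval $I$ *$s$-terminal* if it is a single point or if $\sigma_s(G_{a(I)})\ge2\sqrt{|I|}$. The maximal $s$-terminal intervals form a partition $\mathcal W_s$ of $[0,T)$. The partition $\mathcal W_{s+1}$ refines $\mathcal W_s$, and $\mathcal W_{\rho+1}$ consists of single points. We claim that

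$$
\sigma_s(G_{a(I)})\le5\sqrt{|I|}\qquad\text{for }I\in\mathcal W_s. \tag{A.3}
$$

If $I=[0,T)$, this holds because $G_0=0$. Otherwise, the dyadic parent $I^+$ is not $s$-terminal, so $\sigma_s(G_{a(I^+)})<2\sqrt{2|I|}$. Also $\|G_{a(I)}-G_{a(I^+)}\|\le\sqrt{2|I|}$. Weyl's inequality gives the claim.

Define $G^{[s]}_t=G_{a(I)}$ for $t\in I\in\mathcal W_s$, and $G^{[s]}_T=0$. Then $G^{[\rho+1]}_t=G_t$ for $t<T$. We have $\|G_T\|_F^2\le\rho$, and (A.3) gives

$$
\|G^{[1]}\|_{F,\infty}^2\le\sum_{I\in\mathcal W_1}\|G_{a(I)}\|_F^2\le25\rho.
$$

By the triangle inequality, it suffices to show that $\|G^{[s+1]}-G^{[s]}\|_{F,\infty}\le C\rho$ for $1\le s\le\rho$. This follows by summing, over $I\in\mathcal W_s$, the bound

$$
\sum_{i,j}\ \max_{I'\in\mathcal W_{s+1},\,I'\subset I}\big(G_{a(I')}-G_{a(I)}\big)_{i,j}^2\le C\rho^2|I|. \tag{A.4}
$$

**Step 2: a decomposition on $I$.** If $I$ is a single point, then (A.4) is trivial. Otherwise, write $I=[a,b)$ and $\eta=\sqrt{|I|}$, so that $\sigma_s(G_a)\ge2\eta$. Let $U$ and $V$ hold the top $s$ left and right singular vectors of $G_a$. For $t\in I$, put

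$$
\Delta_t=G_t-G_a,\qquad \Gamma_t=U^\top G_tV.
$$

Since $\|\Delta_t\|\le\eta$, the matrix $\Gamma_t$ is invertible and $\|\Gamma_t^{-1}\|\le1/\eta$. Define

$$
E_t=G_t-G_tV\Gamma_t^{-1}U^\top G_t.
$$

In orthonormal bases extending $U$ and $V$, the matrix $G_a$ is block diagonal, and

$$
G_t=\begin{pmatrix}\Gamma_t&G^{12}_t\\G^{21}_t&G^{22}_t\end{pmatrix},\qquad
E_t=\begin{pmatrix}0&0\\0&G^{22}_t-G^{21}_t\Gamma_t^{-1}G^{12}_t\end{pmatrix}.
$$

The off-diagonal blocks of $G_t$ are those of $\Delta_t$. Let $\Pi=UU^\top$ and $\Pi'=VV^\top$. Comparing blocks gives $\Delta_t=\Lambda_t+E_t-E_a$, where

$$
\Lambda_t=\Pi\Delta_t+\Delta_t\Pi'-\Pi\Delta_t\Pi'+(\mathrm{Id}-\Pi)\Delta_tV\,\Gamma_t^{-1}\,U^\top\Delta_t(\mathrm{Id}-\Pi').
$$

**Step 3: the entries of $\Lambda_t$ have a bound free of $t$.** With $e_i$ denoting coordinate vectors, put

$$
p_i=\|U^\top e_i\|,\quad q_j=\|V^\top e_j\|,\quad
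x_i=\max_{t\in I}\frac{\|e_i^\top\Delta_tV\|}{\eta},\quad
y_j=\max_{t\in I}\frac{\|U^\top\Delta_te_j\|}{\eta}.
$$

Then $\sum p_i^2=\sum q_j^2=s$. Applying $\nu_I(G)\le\eta$ to each column of $V$ and of $U$ gives $\sum x_i^2\le s$ and $\sum y_j^2\le s$.

The $(i,j)$ entries of the four terms of $\Lambda_t$ are bounded in absolute value by

$$
\eta p_iy_j,\qquad \eta x_iq_j,\qquad \eta p_iq_j,\qquad \eta(x_i+p_i)(y_j+q_j),
$$

respectively. Hence $|(\Lambda_t)_{i,j}|\le2\eta(x_i+p_i)(y_j+q_j)$, and

$$
\sum_{i,j}\max_{t\in I}(\Lambda_t)_{i,j}^2\le64s^2|I|. \tag{A.5}
$$

**Step 4: $E_t$ is small at the points of the next partition.** The blocks $G_t^{12}$ and $G_t^{21}$ have norm at most $\eta$. Applying (A.3) to the interval of $\mathcal W_{s+1}$ that starts at $a$ gives $\sigma_{s+1}(G_a)\le5\eta$. Thus $\|G^{22}_t\|\le6\eta$ and $\|E_t\|\le7\eta$.

Block elimination gives

$$
\begin{pmatrix}\mathrm{Id}&0\\-G^{21}_t\Gamma_t^{-1}&\mathrm{Id}\end{pmatrix}
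G_t
\begin{pmatrix}\mathrm{Id}&-\Gamma_t^{-1}G^{12}_t\\0&\mathrm{Id}\end{pmatrix}
=\begin{pmatrix}\Gamma_t&0\\0&0\end{pmatrix}+E_t.
$$

In particular, $\operatorname{rank}E_t\le\rho$. Each triangular factor has norm at most $2$, and the $(s+1)$-th singular value of the right side is at least $\min\{\eta,\|E_t\|\}\ge\|E_t\|/7$. It follows that

$$
\|E_t\|\le28\,\sigma_{s+1}(G_t).
$$

By (A.3), $\|E_{a(I')}\|_F^2\le C\rho|I'|$ for each $I'\in\mathcal W_{s+1}$ inside $I$. These intervals partition $I$, and one of them starts at $a$. Therefore

$$
\sum_{i,j}\max_{I'}\big(E_{a(I')}-E_a\big)_{i,j}^2\le4\sum_{I'}\|E_{a(I')}\|_F^2\le C\rho|I|.
$$

Together with (A.5), this proves (A.4). ∎

### A.4 Upper bounds

We work on the event (A.2). Since $\mathcal L\le1$, its complement adds at most $n^{-4}\le\varphi_\gamma$ to the risk. Each proof ends by applying Lemma 1. In Algorithms 1 and 2 we have $\|\hat H-H\|_{F,\infty}\le2\|\hat M-M\|_{F,\infty}$, so only $\hat M$ needs to be considered there.

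*Upper bound in Theorem 1.* Both $Z_t$ and $Z_T-Z_t$ have norm at most $\lambda/2$. Apply Lemma 2 with $x=1$, and bound the maximum over $t$ by the sum. This gives

$$
\|\hat M-M\|_{F,\infty}^2+\|\hat H-H\|_{F,\infty}^2\le CnmT\psi\le Cnm\varphi_1.\qquad∎
$$

*Proof of Theorem 2.* For $I=[a,b)$, put $M_I=M_b-M_a$. By (A.2), $\|Z_b-Z_a\|\le\lambda_I/2$, so Lemma 2 applies with $x=B|I|$. Each $\mathcal D(t)$ contains at most one interval of each length. Hence

$$
\|\hat M-M\|_{F,\infty}\le\sum_{l=0}^{\log_2T}\Big(\sum_{|I|=2^{-l}}\|\hat M_I-M_I\|_F^2\Big)^{1/2}
\le C\sqrt{nmB\psi}\sum_{l=0}^{\log_2T}\Big(\frac{2^l}B\Big)^{\beta/2}.
$$

The last sum is at most $CJ^{\beta/2}$ if $\beta>0$, and at most $C\log(K\wedge d)$ if $\beta=0$. ∎

*Proof of Theorem 5.* The path $M$ is feasible, so $N(\hat M-M)\le2N(Z)$. The path $\hat M-M$ starts at zero and has rank at most $2r$ throughout. Theorem 4 and (A.2) give

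$$
\|\hat M-M\|_{F,\infty}^2\le Cr^4nB/\delta=Cnm\,r^4B/d.
$$

The minimax bounds follow by combining this with Theorems 2 and 3. ∎

*Proof of Corollary 2.* The claim is trivial if $2Br>d$. Otherwise, bin $[0,1]$ into $K=\lceil Bd\rceil$ equal intervals. The binned ratings satisfy (2.2) and belong to the class of rank $2r$. Each $F_{i,j}$ changes by at most $1/d$ within a bin. Apply Theorem 5. ∎

### A.5 Lower bounds in Theorems 1 and 3

We use Assouad's method (see Tsybakov, 2009), with one construction for both theorems. Take

$$
\gamma=\beta,\quad q_*=d\psi J^\beta\quad\text{for Theorem 3};\qquad
\gamma=1,\quad q_*=d\psi\quad\text{for Theorem 1}.
$$

Under finite rank, $q_*=r$, and we set $q=r-1$. Under polynomial decay, $q_*\ge1$, and we set $q=\lfloor q_*\rfloor$. In all cases $q_*/2\le q\le q_*$. Let $O_{i,j}=\delta$ and $\varepsilon^2=c_1\varphi_\gamma$, for a small constant $c_1$.

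**Bands and windows.** Put $w=\lceil2K/B\rceil$ and $g=\lfloor K/w\rfloor$. Then $2\le w\le K$ and $B/6\le g\le B/2$. Choose $g$ disjoint *bands*, each consisting of $w$ consecutive rating levels. Put

$$
J_0=\lceil J/4\rceil\in[J/4,J],\qquad h=\max\{1,\lfloor w/(4J_0)\rfloor\}\ge w/(8J_0).
$$

In each band, skip the first $\lfloor w/4\rfloor$ levels, and then place $J_0$ consecutive *windows* of $2h$ levels.

Since $J\le w/2$, we have $2hJ_0\le w/2$ when $w\ge8$, and $J_0=h=1$ when $w<8$. In both cases the windows fit in the band. Also, any cut-off that splits a window leaves between $w/4$ and $3w/4$ levels of its band below it.

**The models.** By (A.1), $gJ_0q\le BJq_*\le dJ\varphi_\gamma\le m$. Form $gJ_0q$ disjoint groups of $\mu=\lfloor m/(gJ_0q)\rfloor$ items. They cover at least half of the items. Assign $q$ groups to each window.

There is a sign $\omega\in\{-1,1\}$ for each pair of a user and a group. The user's rating of each item in the group is uniform on the corresponding band, with one change. Each level in the upper half of the group's window gains probability $\omega\varepsilon/h$, and each level in the lower half loses the same amount. Ratings of the remaining items are uniform on the first band.

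For small $c_1$, (A.1) gives $\varepsilon\le1/(16J_0)$, so $\varepsilon/h\le1/(2w)$. All nonzero probabilities thus lie in $[1/(2w),3/(2w)]$, and (2.2) holds.

**The models belong to the class.** A cut-off splits at most one window. Hence each $\tilde P$ is the sum of a matrix with identical rows and a matrix $Q$ supported on at most $q$ groups. The columns of $Q$ are identical within a group, and its entries are at most $\varepsilon$ in absolute value. Therefore $\operatorname{rank}\tilde P\le q+1$, which settles the finite rank case.

Under polynomial decay,

$$
\frac{\|Q\|_F^2}{nm}\le\frac{\varepsilon^2}{gJ_0}\le24c_1\psi J^{\gamma-1}=24c_1q_*^{1-2\alpha}.
$$

For $1\le p\le q$, this gives

$$
\sigma_{p+1}^2(\tilde P)\le\sigma_p^2(Q)\le\|Q\|_F^2/p\le24c_1nm\,p^{-2\alpha}\le nm(p+1)^{-2\alpha},
$$

provided that $24c_1\le4^{-\alpha}$. The later singular values vanish, and $\sigma_1(\tilde P)\le\sqrt{nm}$ because the entries lie in $[0,1]$.

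**Information about one sign.** Flipping a sign changes the laws of $\mu$ independent ratings, each observed with probability $\delta$. For one rating, the Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most

$$
2h\cdot(2\varepsilon/h)^2\cdot2w\le128J_0\varepsilon^2.
$$

The divergence for the full data is therefore at most $128d\varepsilon^2/(gq)$. With the parameters for Theorem 3, $gq/d\ge\varphi_\beta/12$.

A single pair $(A^{(\kappa)},A_{(\kappa)})$ carries less information. Its law is unchanged unless $\kappa$ splits the relevant window. If it does, then each affected observed entry is a Bernoulli variable whose mean lies in $[3/16,13/16]$ and changes by at most $2\varepsilon$. The divergence for the pair is thus at most

$$
32\mu\delta\varepsilon^2\le32d\varepsilon^2/(gJ_0q).
$$

With the parameters for Theorem 1, $gJ_0q/d\ge\varphi_1/48$.

In both cases, for small $c_1$, the divergence for the data used by any one $\hat S^k$ is at most $1$. By Pinsker's inequality, the total variation distance is at most $1/\sqrt2$.

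**Conclusion.** For an item $j$ in a group, let $k(j)$ be the cut-off at the middle of its window. Then $P(S_{i,j}\ge k(j))=p_j+\omega\varepsilon$, where $p_j$ does not depend on the signs.

Fix all other signs and average over $\omega$. Since $(x-\varepsilon)^2+(x+\varepsilon)^2\ge2\varepsilon^2$ for every $x$, the average squared error of $\hat S^{k(j)}_{i,j}$ is at least $(1-1/\sqrt2)\varepsilon^2\ge\varepsilon^2/4$. Averaging over the other signs and over the entries gives

$$
\sup\mathbb E\mathcal L\ge\varepsilon^2/8=c_1\varphi_\gamma/8.\qquad∎
$$

## References

Bandeira, A. S. and van Handel, R. (2016), "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Annals of Probability*, 44, 2479–2506.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press.

Chatterjee, S. (2015), "Matrix estimation by universal singular value thresholding," *Annals of Statistics*, 43, 177–214.

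Chen, L., Dolado, J. J., and Gonzalo, J. (2021), "Quantile factor models," *Econometrica*, 89, 875–910.

Chen, Y. and Lei, J. (2024), "Minimax optimal probability matrix estimation for graphon with spectral decay," *arXiv:2410.01073*.

Dufour, C. and Olhede, S. C. (2024), "Graphon estimation beyond binary edges: inference for decorated graphs with applications to multiplex and weighted networks," *arXiv:2408.12339*.

Dvoretzky, A., Kiefer, J., and Wolfowitz, J. (1956), "Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator," *Annals of Mathematical Statistics*, 27, 642–669.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. (2010), "Differential privacy under continual observation," in *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pp. 715–724.

Feitelberg, J., Choi, K., Agarwal, A., and Dwivedi, R. (2024), "Distributional matrix completion via nearest neighbors in the Wasserstein space," *arXiv:2410.13112*.

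Goreinov, S. A., Tyrtyshnikov, E. E., and Zamarashkin, N. L. (1997), "A theory of pseudoskeleton approximations," *Linear Algebra and its Applications*, 261, 1–21.

Kashin, B. S. and Saakyan, A. A. (1989), *Orthogonal Series*, American Mathematical Society.

Klopp, O., Lafond, J., Moulines, É., and Salmon, J. (2015), "Adaptive multinomial matrix completion," *Electronic Journal of Statistics*, 9, 2950–2975.

Lu, J. and Chen, K., "A Zero-imputation approach in recommendation systems with data missing heterogeneously," *Statistica Sinica*.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wang, J. and Wong, R. K. W. (2026), "Low-rank distributional matrix completion," *arXiv:2606.04176*.

Wolfowitz, J. (1957), "The minimum distance method," *Annals of Mathematical Statistics*, 28, 75–88.

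Xu, J. (2018), "Rates of convergence of spectral methods for graphon estimation," in *International Conference on Machine Learning*, PMLR, pp. 5433–5442.
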